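# A hybrid relaxed CQ algorithm for demicontractive constants larger than one, and a sharp solvability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Huang, Jiang, Xu and Wang proved strong convergence of an inertial relaxed CQ algorithm for a strongly monotone Lipschitz variational inequality over the common solutions of a split feasibility problem and a fixed-point problem. Their mapping $S$ is $\alpha$-demicontractive with $\alpha<1$, and $I-S$ is demiclosed at zero. Keeping their other assumptions, we extend the theorem to every $\alpha\ge1$, provided that $S$ is continuous and has a one-sided Lipschitz constant $K$ with $(\alpha-1)(K-1)<2$. The algorithm is explicit and uses $\alpha$ and $K$. It evaluates $S$ at most twice per iteration if $S$ is uniformly continuous on bounded sets. The constant $2$ is optimal. If $(\alpha-1)(K-1)\ge2$, no deterministic or randomized method based on evaluations of $S$ converges on all such problems in $\ell^2$, even when $S$ is $K$-Lipschitz with a unique fixed point. In Euclidean spaces, the worst-case number of evaluations is then exponential in the dimension.

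**Keywords:** split feasibility problem; demicontractive mapping; weak Minty condition; relaxed CQ algorithm; strong convergence; lower bound

**Mathematics Subject Classification:** 47H09, 47H10, 47J25, 65K10

## 1. Introduction

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces. The split feasibility problem of Censor and Elfving [1] asks for a point of $\Delta=\{x\in C:Ax\in Q\}$, where $C$ and $Q$ are closed and convex. Byrne's CQ algorithm [2] requires $\|A\|$ and the projections onto $C$ and $Q$. López et al. [3] removed the first requirement with an adaptive step size. Yang [4], following Fukushima [5], removed the second for level sets

$$C=\{x:\phi(x)\le0\},\qquad Q=\{y:\varphi(y)\le0\}\tag{1.1}$$

by projecting onto the half-spaces

$$C_n=\{x:\phi(x_n)\le\langle\vartheta_n,x_n-x\rangle\},\qquad Q_n=\{y:\varphi(Ax_n)\le\langle\chi_n,Ax_n-y\rangle\},\tag{1.2}$$

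where $\vartheta_n\in\partial\phi(x_n)$ and $\chi_n\in\partial\varphi(Ax_n)$.

Later papers add the constraint $x\in\operatorname{Fix}(S)$ for increasingly large classes of mappings $S$. These classes can be compared through the constant $\alpha$ in

$$\|Sx-z\|^2\le\|x-z\|^2+\alpha\|x-Sx\|^2,\qquad x\in H_1,\ z\in\operatorname{Fix}(S).\tag{1.3}$$

Qin and Wang [6] treated nonexpansive mappings, and Wang, Xu, Yao and Jiang [7] treated $\alpha=0$. Wang, Huang, Jiang, Xu and Wang [8] reached $\alpha<1$ with the iteration

$$\begin{cases}d_n=x_n+\mu_n(x_n-x_{n-1}),\\ y_n=P_{C_n}\big((1-\delta_n)(d_n-\tau_nA^*(I-P_{Q_n})Ad_n)+\delta_n((1-\sigma_n)d_n+\sigma_nSd_n)\big),\\ x_{n+1}=\alpha_n\lambda g(x_n)+\beta_nd_n+((1-\beta_n)I-\alpha_nB)y_n.\end{cases}\tag{1.4}$$

Here $g$ is a contraction, $B$ is Lipschitz and strongly monotone, $\lambda>0$ is small enough, $I-S$ is demiclosed at zero, and $0<\sigma_n\le1-\alpha$. Under parameter conditions recalled in Section 3, [8, Theorem 3.1] gives strong convergence to the solution $x^*\in\Omega:=\operatorname{Fix}(S)\cap\Delta$ of

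$$\langle(B-\lambda g)x^*,z-x^*\rangle\ge0,\qquad z\in\Omega.\tag{1.5}$$

Berinde [9] also treats demicontractive mappings, and Cegielski, Gibali, Reich and Zalas [10] give a general framework for strongly quasi-nonexpansive operators. The case $\alpha=1$, that of quasi-pseudocontractive mappings, is proposed as future work in [8]. For Lipschitz mappings it has been studied in related split problems [11,12].

We go past $\alpha=1$. There every relaxation $(1-\sigma)I+\sigma S$ with $\sigma>0$ may repel from the fixed points, and (1.4) may diverge (Example 4.1). With $G=I-S$ and $r=(\alpha-1)/2$, inequality (1.3) becomes

$$\langle Gx,x-z\rangle\ge-r\|Gx\|^2.\tag{1.6}$$

For $r>0$ this is the weak Minty condition of min-max optimization, where it is usually imposed at one zero of $G$ rather than at all of them. For $L$-Lipschitz $G$, explicit methods are known in the following ranges:

- $rL<1/8$, by Diakonikolas, Daskalakis and Jordan [13];
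- $rL<1/2$, by Pethick et al. [14];
- $rL<1-1/e$, by Fan, Li and Chen [15];
- $rL<1$, by Alacaoglu, Kim and Wright [16].

The last range is the largest that we know of. That result is a residual bound for a method with an inner loop. Methods using exact resolvents are studied in [17].

Let $K$ be a one-sided Lipschitz constant of $S$. We retain demiclosedness and the other assumptions of [8], and prove the following.

1. Strong convergence to $x^*$ holds for every $\alpha\ge1$ if $S$ is continuous and $(\alpha-1)(K-1)<2$. For $\alpha<1$ our algorithm is (1.4) and needs no additional assumption, so Theorem 3.1 contains the theorem of [8].
2. One can always take $K=1+L$, so our range contains $rL<1$. It also allows $rL$ to be arbitrarily large, and $S$ to be non-Lipschitz.
3. If $S$ is uniformly continuous on bounded sets, two evaluations per iteration suffice throughout the range, with no inner loop. For Lipschitz $S$ we also obtain a dimension-free residual bound (Corollary 3.1).
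4. At $(\alpha-1)(K-1)=2$, no method based on evaluations of $S$ converges on the whole class in $\ell^2$, and the cost in Euclidean spaces is exponential in the dimension (Theorem 3.2). The examples have $rL=1$, so they also show that the range in [16] cannot be enlarged under the weak Minty condition.

Several ingredients are borrowed. Projecting onto a half-space obtained from an approximate resolvent is due to Solodov and Svaiter [18], and the half-space associated with (1.6) is used in [14]. The benefit of a resolvent parameter larger than $r$ appears in [16,17]. We approximate the resolvent by Korpelevich's extragradient step with a Khobotov-type test [19,20]. Replacing an inner loop by a warm-started step is familiar from min-max methods such as [21]. The lower bounds use the resisting-oracle idea of [22]. To our knowledge, the extension of [8] to $\alpha>1$ and the matching impossibility theorem are new.

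## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $\rightharpoonup$ denotes weak convergence.

**Definition 2.1.** A mapping $S:H\to H$ is

(i) *$\alpha$-demicontractive*, for $\alpha\in\mathbb R$, if $\operatorname{Fix}(S)\ne\emptyset$ and (1.3) holds;

(ii) *one-sided $K$-Lipschitz*, for $K\ge1$, if $\langle Sx-Sy,x-y\rangle\le K\|x-y\|^2$ for all $x,y$;

(iii) *$\theta$-strongly monotone*, for $\theta>0$, if $\langle Sx-Sy,x-y\rangle\ge\theta\|x-y\|^2$ for all $x,y$.

We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x=Sx$.

We keep the notation $G=I-S$ and $r=(\alpha-1)/2$. The following facts are standard; see [23].

**Lemma 2.1.** *Let $D\subset H$ be nonempty, closed and convex.*

(i) *If $z\in D$ and $h=x-P_Dx$, then $\langle h,x-z\rangle\ge\|h\|^2$. Hence $\|x-\xi h-z\|^2\le\|x-z\|^2-\xi(2-\xi)\|h\|^2$ for $\xi\ge0$.*

(ii) *$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2$.*

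(iii) *A continuous $\theta$-strongly monotone mapping $H\to H$ is a bijection with a $1/\theta$-Lipschitz inverse.*

(iv) *A variational inequality over $D$ with a Lipschitz, strongly monotone operator has exactly one solution.*

**Lemma 2.2.** *Let $S$ be $\alpha$-demicontractive, let $\gamma>r$, and put $T=I+\gamma G$ and*

$$D(u)=\{z:\langle Gu,z-u\rangle\le r\|Gu\|^2\}.$$

*Then $\operatorname{Fix}(S)\subset D(u)$ and*

$$(\gamma-r)\|Gu\|\le\|d-P_{D(u)}d\|+\|Tu-d\|,\qquad u,d\in H.\tag{2.1}$$

*If $T$ is onto, then $\operatorname{Fix}(S)$ is closed and convex.*

*Proof.* The inclusion is (1.6). Inequality (2.1) is trivial if $Gu=0$. Otherwise, since $d-u=\gamma Gu-(Tu-d)$,

$$\|d-P_{D(u)}d\|\ge\frac{\langle Gu,d-u\rangle-r\|Gu\|^2}{\|Gu\|}\ge(\gamma-r)\|Gu\|-\|Tu-d\|.$$

Suppose that $T$ is onto and that $z$ belongs to every $D(u)$. Choose $u$ with $Tu=z$. Then (2.1) with $d=z$ gives $Gu=0$, so $z=u\in\operatorname{Fix}(S)$. Thus $\operatorname{Fix}(S)=\bigcap_uD(u)$. □

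By (2.1), an approximate solution of $Tu=d$ gives a useful half-space. We seek such points with the following operation.

**Definition 2.2.** Let $T:H\to H$, $u\in H$ and $s\in\{2^{-1},2^{-2},\dots\}$. A *trial with target $d$* computes $v=u-s(Tu-d)$. It *succeeds* if

$$\|Tv-Tu\|\le\tfrac12\|Tu-d\|.$$

A successful trial replaces $(u,s)$ by $(u^+,\frac12)$, where $u^+=u-s(Tv-d)$. A failed trial replaces $(u,s)$ by $(u,s/2)$.

In the next three lemmas, $T$ is continuous and $\theta$-strongly monotone, with $0<\theta\le1$.

**Lemma 2.3.** *For a successful trial and any $w\in H$,*

$$\|u^+-w\|^2\le\|u-w\|^2-\tfrac34\|u-v\|^2-2s\langle Tv-d,v-w\rangle,\tag{2.2}$$

$$\|u^+-w\|^2\le\Big(1-\frac{s\theta}2\Big)\|u-w\|^2-\frac{s^2}4\|Tu-d\|^2+\frac s\theta\|Tw-d\|^2.\tag{2.3}$$

*Proof.* Expanding the square and using $u-w=v-w+s(Tu-d)$ gives

$$\|u^+-w\|^2=\|u-w\|^2-2s\langle Tv-d,v-w\rangle+s^2\|Tv-Tu\|^2-s^2\|Tu-d\|^2.$$

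This implies (2.2). Strong monotonicity and Young's inequality give

$$2\langle Tv-d,v-w\rangle\ge\theta\|v-w\|^2-\theta^{-1}\|Tw-d\|^2.$$

Since $s\theta\le\frac12$, we also have $s\theta\|v-w\|^2+\frac12\|u-v\|^2\ge\frac{s\theta}2\|u-w\|^2$. Substituting both estimates in (2.2) proves (2.3). □

**Lemma 2.4.** *Let $\varepsilon>0$. From any initial pair, repeated trials with a fixed target $d$ reach a point $u$ with $\|Tu-d\|\le\varepsilon$ after finitely many steps.*

*Proof.* Suppose not. By continuity, every run of failures is finite. Let $(u^j,v^j,s^j)$ be the data of the $j$th successful trial, and put $w=T^{-1}d$. By (2.2), the sequences $\{u^j\}$ and $\{v^j\}$ are bounded, and

$$\sum_js^j\langle Tv^j-d,v^j-w\rangle<\infty.\tag{2.4}$$

Choose $b>0$ such that $\|Tx-d\|\le\varepsilon/4$ whenever $\|x-w\|\le b$. Success implies $\|Tv^j-d\|\ge\varepsilon/2$, so $\|v^j-w\|>b$. Each inner product in (2.4) is therefore at least $\theta b^2$. Hence $\sum_js^j<\infty$.

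Apply monotonicity to $v^j$ and $w+b(Tv^j-d)/\|Tv^j-d\|$. This gives

$$b\|Tv^j-d\|\le\langle Tv^j-d,v^j-w\rangle+\tfrac\varepsilon4(\|v^j-w\|+b).$$

Consequently $\sum_j\|u^{j+1}-u^j\|=\sum_js^j\|Tv^j-d\|<\infty$, and $u^j$ converges to some $\bar u$.

By continuity at $\bar u$, there is $\bar s\in(0,\frac12]$ such that, for large $j$, every trial from $u^j$ with $s\le\bar s$ has $\|Tv-Tu^j\|\le\varepsilon/2$ and so succeeds. The step is reset to $\frac12$ after each success. Thus $s^j\ge\bar s/2$ for large $j$, contradicting $\sum_js^j<\infty$. □

The next lemma shows that one trial per target is enough whenever the target moves slowly.

**Lemma 2.5.** *Let $T$ be uniformly continuous on bounded sets, and let $\{d_n\}$ be bounded. Obtain $(u_n,s_n)$ from $(u_{n-1},s_{n-1})$ by one trial with target $d_n$. For every $\varepsilon>0$ there are $N\in\mathbb N$ and $\varepsilon'>0$ with the following property. If $n>N$ and*

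$$\|d_m-d_n\|\le\varepsilon'\quad\text{for all }m\in[n-N,n],$$

*then $\|Tu_m-d_m\|\le\varepsilon$ for some $m\in[n-N,n]$.*

*Proof.* Put $R=\sup_n\|d_n\|$. With $w=T^{-1}0$, inequality (2.3) gives by induction

$$\|u_n-w\|^2\le\max\{\|u_0-w\|^2,\,2R^2/\theta^2\}.$$

Hence $R_1:=\sup_{m,n}\|u_m-T^{-1}d_n\|$ is finite. Being uniformly continuous on balls, $T$ is bounded on balls, so the vectors $Tu_{m-1}-d_m$ are bounded. Uniform continuity now gives $p\in\mathbb N$ such that trial $m$ succeeds whenever

$$s_{m-1}\le2^{-p}\quad\text{and}\quad\|Tu_{m-1}-d_m\|\ge\varepsilon/2.$$

Choose an integer $J$ with $(J-1)4^{-p}\varepsilon^2/16>R_1^2+1$. Put $N=Jp$, and choose $\varepsilon'\in(0,\varepsilon/4]$ with $N\varepsilon'^2/\theta\le1$.

Suppose that the hypothesis holds for some $n$ but the conclusion fails. Then $\|Tu_{m-1}-d_m\|\ge\varepsilon-2\varepsilon'\ge\varepsilon/2$ for $n-N<m\le n$. Among these $N$ trials, any $p$ consecutive ones include a success, so there are at least $J$ successes. After the first success the step is reset to $\frac12$, and it never falls below $2^{-p}$ during the remaining trials. Failed trials do not move $u$. Summing (2.3) with $w=T^{-1}d_n$ over the successes gives

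$$0\le R_1^2-(J-1)4^{-p}\varepsilon^2/16+N\varepsilon'^2/\theta<0,$$

a contradiction. □

## 3. Results

We make the following standing assumptions.

- $C$ and $Q$ are given by (1.1), where $\phi$ and $\varphi$ are real-valued, convex and lower semicontinuous, with subdifferentials bounded on bounded sets.
- $B,g:H_1\to H_1$ are Lipschitz, and $F=B-\lambda g$ is $\eta$-strongly monotone for some $\eta>0$.
- $S:H_1\to H_1$ is $\alpha$-demicontractive, $I-S$ is demiclosed at zero, and $\Omega\ne\emptyset$.

All of these hold in [8]. We distinguish three cases, of which the first is that of [8]:

(S₁) $\alpha<1$;

(S₂) $\alpha\ge1$, $S$ is continuous and one-sided $K$-Lipschitz, and $(\alpha-1)(K-1)<2$;

(S₃) (S₂) holds and $S$ is uniformly continuous on bounded sets.

In case (S₁) put $\gamma=0$. In the other cases choose $\gamma>r$ with $\gamma(K-1)<1$, which is possible exactly because $(\alpha-1)(K-1)<2$. In every case $\gamma>r$, and $T=I+\gamma G$ is continuous and $\theta$-strongly monotone. Here $\theta=1$ in case (S₁), and $\theta=1-\gamma(K-1)$ otherwise.

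The parameter conditions are those of [8], with (C₅) rescaled:

(C₁) $0<\alpha_n<1$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$;

(C₂) $\beta_n\in[0,1]$, $\limsup\beta_n<1$;

(C₃) $\varepsilon_n>0$, $\varepsilon_n/\alpha_n\to0$;

(C₄) $\delta_n\in[0,1]$, $0<\liminf\delta_n\le\limsup\delta_n<1$;

(C₅) $\xi_n\in(0,2]$, $\liminf\xi_n>0$;

(C₆) $\rho_n\in(0,4)$, $\inf_n\rho_n(4-\rho_n)>0$.

---

**Algorithm 1**

**Initialization.** Choose $x_0,x_1,u_0\in H_1$ and $\mu\ge0$. Set $s_0=\frac12$ and $n=1$.

**Step 1.** Put $d_n=x_n+\mu_n(x_n-x_{n-1})$, where $\mu_n=\min\{\mu,\varepsilon_n/\|x_n-x_{n-1}\|\}$, or $\mu_n=\mu$ if $x_n=x_{n-1}$.

**Step 2.** In case (S₁), put $u_n=d_n$. Otherwise obtain $(u_n,s_n)$ from $(u_{n-1},s_{n-1})$ by trials with target $d_n$:

- in case (S₂), continue until $\|Tu-d_n\|\le1/n$;
- in case (S₃), perform just one trial instead.

**Step 3.** Put $h_n=d_n-P_{D(u_n)}d_n$. Explicitly, $h_n=0$ if $Gu_n=0$, and otherwise

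$$h_n=\max\Big\{0,\frac{\langle Gu_n,d_n-u_n\rangle}{\|Gu_n\|^2}-r\Big\}Gu_n.$$

With $C_n,Q_n$ as in (1.2), put

$$f_n=\tfrac12\|(I-P_{Q_n})Ad_n\|^2,\qquad\nabla f_n=A^*(I-P_{Q_n})Ad_n.$$

Let $\tau_n=\rho_nf_n/\|\nabla f_n\|^2$, or $\tau_n=0$ if $\nabla f_n=0$. Compute

$$y_n=P_{C_n}\big((1-\delta_n)(d_n-\tau_n\nabla f_n)+\delta_n(d_n-\xi_nh_n)\big).$$

**Step 4.** Put $x_{n+1}=\alpha_n\lambda g(x_n)+\beta_nd_n+((1-\beta_n)I-\alpha_nB)y_n$. Increase $n$ by one and return to Step 1.

---

In case (S₁), $h_n=\frac{1-\alpha}2(d_n-Sd_n)$, so Algorithm 1 is (1.4) with $\sigma_n=\xi_n(1-\alpha)/2$. In case (S₃), once $Su_0$ is known, each iteration evaluates $S$ only at the trial point $v$ and, after a success, at $u_n$.

**Theorem 3.1.** *Suppose that the standing assumptions, (C₁)–(C₆), and one of (S₁)–(S₃) hold. Then (1.5) has a unique solution $x^*\in\Omega$, Algorithm 1 is well defined, and $x_n\to x^*$ strongly.*

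*Proof.* By Lemmas 2.1(iii) and 2.2, $\Omega$ is closed and convex. Thus $x^*$ exists and is unique. Step 2 terminates by Lemma 2.4. Below, $c$ and $M$ denote positive constants, independent of $n$, that may change from line to line. Note that $\|d_n-x_n\|\le\varepsilon_n$.

*Part 1: a descent inequality.* We have $x^*\in C_n\cap D(u_n)$ and $Ax^*\in Q_n$. Lemma 2.1(i) gives $\langle\nabla f_n,d_n-x^*\rangle\ge2f_n$. In particular, $f_n=0$ if $\nabla f_n=0$. With $q_n=\tau_n\nabla f_n$, we obtain

$$\|d_n-q_n-x^*\|^2\le\|d_n-x^*\|^2-(4-\rho_n)\tau_nf_n\le\|d_n-x^*\|^2-c(\|q_n\|^2+f_n).$$

The last step uses (C₆), $\|q_n\|^2=\rho_n\tau_nf_n$ and $\tau_nf_n\ge\rho_nf_n/(2\|A\|^2)$. Lemma 2.1(i) also gives $\|d_n-\xi_nh_n-x^*\|\le\|d_n-x^*\|$, regardless of the accuracy of $u_n$.

Put $p_n=d_n-(1-\delta_n)q_n-\delta_n\xi_nh_n$, so that $y_n=P_{C_n}p_n$. By Lemma 2.1(i) and (ii),

$$\begin{aligned}\|y_n-x^*\|^2\le{}&\|d_n-x^*\|^2-c(1-\delta_n)(\|q_n\|^2+f_n)\\&-\delta_n(1-\delta_n)\|q_n-\xi_nh_n\|^2-\|y_n-p_n\|^2.\end{aligned}\tag{3.1}$$

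Define

$$\Pi_n=\|y_n-d_n\|^2+\|h_n\|^2+f_n,\qquad w_n=\beta_nd_n+(1-\beta_n)y_n.$$

We have $\xi_n\|h_n\|\le\|q_n\|+\|q_n-\xi_nh_n\|$ and $\|y_n-d_n\|\le\|y_n-p_n\|+\|q_n\|+2\|h_n\|$. Therefore (3.1), (C₂), (C₄) and (C₅) give, for large $n$,

$$\|w_n-x^*\|^2\le\|d_n-x^*\|^2-c\Pi_n.\tag{3.2}$$

*Part 2: the main recursion.* Set

$$a_n=\|x_n-x^*\|,\quad\Upsilon_n=\langle Fx^*,x^*-x_n\rangle,\quad e_n=\|y_n-d_n\|+\varepsilon_n,\quad b_n=By_n-\lambda g(x_n).$$

Then $x_{n+1}=w_n-\alpha_nb_n$, and

$$\|w_n-x_n\|\le e_n,\qquad\|b_n-Fx_n\|\le Me_n,\qquad\|b_n\|\le M(1+a_n+e_n).$$

Strong monotonicity of $F$ yields

$$\begin{aligned}\langle b_n,w_n-x^*\rangle&=\langle Fx_n,x_n-x^*\rangle+\langle b_n-Fx_n,x_n-x^*\rangle+\langle b_n,w_n-x_n\rangle\\&\ge\eta a_n^2-\Upsilon_n-Me_n(1+a_n+e_n).\end{aligned}$$

Expand $\|w_n-x^*-\alpha_nb_n\|^2$. Use this estimate, (3.2), and the inequalities

$$\|d_n-x^*\|\le a_n+\varepsilon_n,\quad e_n^2\le2\Pi_n+2\varepsilon_n^2,\quad\alpha_ne_n(1+a_n)\le\alpha_n^{1/2}e_n^2+\alpha_n^{3/2}(1+a_n)^2.$$

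For large $n$, the result is

$$a_{n+1}^2\le(1-2\eta\alpha_n)a_n^2+2\alpha_n\Upsilon_n-(c-M\alpha_n^{1/2})\Pi_n+\alpha_no_n(1+a_n^2),$$

where $o_n=M(\alpha_n^{1/2}+\varepsilon_n/\alpha_n)\to0$. Hence there is $n_0$ such that, for $n\ge n_0$, we have $\eta\alpha_n\le1$ and

$$a_{n+1}^2\le(1-\eta\alpha_n)a_n^2+\alpha_n(2\Upsilon_n+o_n)-c\Pi_n.\tag{3.3}$$

Since $2\Upsilon_n\le\frac\eta2a_n^2+\frac2\eta\|Fx^*\|^2$, it follows that $a_{n+1}^2\le(1-\eta\alpha_n/2)a_n^2+M\alpha_n$. Thus $\{x_n\}$ is bounded. So are $\{d_n\}$ and, by (3.1), $\{y_n\}$ and $\{b_n\}$. Consequently

$$a_{n+1}^2\le a_n^2-c\Pi_n+M\alpha_n\qquad(n\ge n_0),\tag{3.4}$$

$$\|d_{n+1}-d_n\|\le\Pi_n^{1/2}+M\alpha_n+\varepsilon_{n+1}\qquad(n\ge1).\tag{3.5}$$

*Part 3: if $n_k\to\infty$, $x_{n_k}\rightharpoonup z$, and $\Pi_{n_k-j}\to0$ for every fixed $j\ge0$, then $z\in\Omega$.* Since $y_n\in C_n$ and $P_{Q_n}Ad_n\in Q_n$,

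$$\phi(x_n)\le\|\vartheta_n\|e_n,\qquad\varphi(Ax_n)\le\|\chi_n\|\big(\|A\|\varepsilon_n+\sqrt{2f_n}\big).$$

The subgradients are bounded, so both right-hand sides tend to zero along $n_k$. Weak lower semicontinuity gives $z\in\Delta$.

Next we find indices $m_i$ such that

$$d_{m_i}\rightharpoonup z,\qquad h_{m_i}\to0,\qquad Tu_{m_i}-d_{m_i}\to0.\tag{3.6}$$

In cases (S₁) and (S₂), take $m_i=n_i$. In case (S₃), let $N_i$ and $\varepsilon_i'$ be given by Lemma 2.5 for $\varepsilon=1/i$. By (3.5), we can choose $k_i\ge i$ so large that $n_{k_i}>N_i$ and

$$\|d_m-d_{n_{k_i}}\|\le\min\{\varepsilon_i',1/i\},\qquad\|h_m\|\le1/i$$

for all $m\in[n_{k_i}-N_i,n_{k_i}]$. Lemma 2.5 supplies $m_i$ in this interval with $\|Tu_{m_i}-d_{m_i}\|\le1/i$. This proves (3.6).

By (2.1) and (3.6), $Gu_{m_i}\to0$. Hence

$$u_{m_i}-d_{m_i}=(Tu_{m_i}-d_{m_i})-\gamma Gu_{m_i}\to0,$$

so $u_{m_i}\rightharpoonup z$. Demiclosedness gives $z\in\operatorname{Fix}(S)$.

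*Part 4: convergence.* Let $\Lambda=\limsup a_n^2$, and consider any $n_k\to\infty$ with $a_{n_k+1}^2\to\Lambda$. Inequality (3.4) forces $a_{n_k}^2\to\Lambda$ and $\Pi_{n_k}\to0$. Repeating this argument gives $\Pi_{n_k-j}\to0$ for every fixed $j$. By Part 3, all weak cluster points of $\{x_{n_k}\}$ lie in $\Omega$. Thus (1.5) gives $\limsup_k\Upsilon_{n_k}\le0$, and

$$\limsup_k\big(2\Upsilon_{n_k}+o_{n_k}-\eta a_{n_k}^2\big)\le-\eta\Lambda.\tag{3.7}$$

Suppose that $\Lambda>0$. Since (3.7) holds for every such sequence, (3.3) shows that there are $\Lambda'<\Lambda$ and $N\ge n_0$ with

$$n\ge N,\quad a_{n+1}^2\ge\Lambda'\quad\Longrightarrow\quad a_{n+1}^2\le a_n^2-\tfrac12\eta\Lambda\alpha_n.$$

The conclusion implies $a_n^2\ge\Lambda'$, so this implication can be iterated backwards down to $N$. For infinitely many $n$ we therefore have

$$0\le a_{n+1}^2\le a_N^2-\tfrac12\eta\Lambda\sum_{j=N}^n\alpha_j,$$

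contradicting (C₁). Hence $\Lambda=0$. □

**Corollary 3.1.** *In case (S₃) of Theorem 3.1, suppose that $S$ is Lipschitz. Then*

$$\sum_{k=1}^n\|x_k-Sx_k\|^2\le M\sum_{k=1}^n\alpha_k,\qquad n\ge1.$$

*The constant $M$ depends only on the parameters of the algorithm, on $\alpha,K,\eta,\|A\|$, on the Lipschitz constants of $S,B,g$, and on bounds for $\|x_1-x^*\|$, $\|u_0-x^*\|$ and $\|Fx^*\|$. In particular, for $\alpha_n=1/(n+1)$,*

$$\min_{k\le n}\|x_k-Sx_k\|=O\big(\sqrt{(\log n)/n}\big)$$

*after at most $2n+1$ evaluations of $S$.*

*Proof.* The constants and the index $n_0$ in Parts 1 and 2 depend only on the listed quantities. For the indices $n<n_0$, (3.1) and Lemma 2.1(i) give $a_{n+1}\le M(1+a_n)$ and $\Pi_n\le M(1+a_n)^2$. Summing (3.4) and using (3.5), we obtain

$$\sum_{k=1}^n\Pi_k+\sum_{k=2}^n\|d_k-d_{k-1}\|^2\le M\sum_{k=1}^n\alpha_k.\tag{3.8}$$

Choose $p\in\mathbb N$ with $2^{-p}\operatorname{Lip}(T)\le\frac12$. Every trial with $s\le2^{-p}$ succeeds. Thus $s_n\ge2^{-p}$ for all $n$, and any $p$ consecutive trials include a success.

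Put $t_n=\|u_n-T^{-1}d_n\|$. By (2.3) and Lemma 2.1(iii),

$$t_n\le\kappa_n\big(t_{n-1}+\theta^{-1}\|d_n-d_{n-1}\|\big),\qquad n\ge2,$$

where $\kappa_n=1$ after a failure and $\kappa_n=\kappa:=(1-2^{-p-1}\theta)^{1/2}$ after a success. Since $Tx^*=x^*$, we also have $t_1\le\|u_0-x^*\|+\|d_1-x^*\|/\theta$. A product of $j$ consecutive factors $\kappa_n$ is at most $\kappa^{\lfloor j/p\rfloor}$. Young's convolution inequality and (3.8) therefore give $\sum_{k\le n}t_k^2\le M\sum_{k\le n}\alpha_k$.

Finally, $\|Tu_n-d_n\|\le Mt_n$, so (2.1) gives $\|Gu_n\|+\|u_n-d_n\|\le M(\|h_n\|+t_n)$. Hence $\|Gx_n\|\le M(\|h_n\|+t_n+\varepsilon_n)$. Squaring and summing proves the claim. □

We now show that the threshold applies to all algorithms based on evaluations. A *method* draws a random seed. At each step it evaluates $S$ at one point and then outputs a point. Both points are measurable functions of the seed and of the values obtained so far. Deterministic methods are included. So are methods with finitely many evaluations per iteration, by repeating outputs.

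Let $\mathcal S(\alpha,K)$ be the class of $K$-Lipschitz, $\alpha$-demicontractive mappings $S:H_1\to H_1$ that have exactly one fixed point and for which $I-S$ is demiclosed at zero. Take $\phi=0$, $\varphi=0$, $B=I$ and $g=0$. Then $x^*$ is that fixed point.

**Theorem 3.2.** *Let $\alpha>1$ and $(\alpha-1)(K-1)\ge2$.*

(i) *If $H_1=\ell^2$, no method converges weakly to $x^*$ with probability at least $2/3$ for every $S\in\mathcal S(\alpha,K)$.*

(ii) *If $H_1=\ell^2$, no method converges strongly to $x^*$ with probability at least $2/3$ for every $S\in\mathcal S(\alpha,K)$ with $\|x^*\|\le2$.*

(iii) *Let $H_1=\mathbb R^{d+1}$ and $\varepsilon>0$. Suppose that, for every $S\in\mathcal S(\alpha,K)$ with $\|x^*\|\le1$, the $n$th output $x$ of a method satisfies $\|x-Sx\|<\varepsilon$ with probability at least $2/3$. Then*

$$n+1\ge\tfrac23\big((\alpha-1)\varepsilon\big)^{-d}.$$

*All three statements remain true if $I-S$ is also required to be $1/r$-Lipschitz.*

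*Proof. Part 1: encoding a Lipschitz equation.* Write $H_1=E\oplus\mathbb R$. For a $1$-Lipschitz function $t:E\to[0,\infty)$, define

$$G_t(x,y)=\frac1r\Big(0,\sqrt{t(x)^2+y^2}\Big),\qquad S_t=I-G_t.$$

Then $G_t$ is $1/r$-Lipschitz, so $S_t$ is $K$-Lipschitz because $1+1/r\le K$. Its fixed points are the pairs $(z,0)$ with $t(z)=0$. For each of them,

$$\langle G_t(x,y),(x-z,y)\rangle\ge-|y|\,\|G_t(x,y)\|\ge-r\|G_t(x,y)\|^2,$$

which is (1.6).

Call $t$ *admissible* if it has a zero $z$ such that $x_i\rightharpoonup x$ and $t(x_i)\to0$ always imply $x=z$. The zero is then unique, and $S_t\in\mathcal S(\alpha,K)$. One evaluation of $S_t$ is determined by one evaluation of $t$. We may therefore regard a method as running on $t$, and we write $X_n$ for the $E$-component of its $n$th output. Runs on different functions use the same seed.

*Part 2: proof of (iii).* Put $b=r\varepsilon$. By a volume comparison, a maximal $2b$-separated subset $Z$ of the unit ball of $\mathbb R^d$ has at least $(2b)^{-d}$ points. The open balls of radius $b$ about these points are disjoint.

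Run the method on the constant function $b$. For some $z\in Z$, the probability that the ball about $z$ contains $X_n$ or one of the first $n$ queries is at most $(n+1)/|Z|$. Outside this event, the run on the admissible function $t(x)=\min\{b,\|x-z\|\}$ is the same, and its output has residual at least $b/r=\varepsilon$. Hence $2/3\le(n+1)/|Z|$. Since $2b=(\alpha-1)\varepsilon$, this proves (iii).

*Part 3: hidden wells.* Now let $E$ have an orthonormal basis $\{\mathbf e_m\}_{m\ge1}$. A *well* is a pair $(c,b)\in E\times(0,\frac1{16}]$. For a family $W$ of wells, put

$$\psi_{c,b}(x)=\max\{b,\|x-c\|-4b\},\qquad t_W=\min\Big\{\tfrac14,\inf_{(c,b)\in W}\psi_{c,b}\Big\}.$$

The function $t_W$ is $1$-Lipschitz. Given $(c,b)\in W$, we consider two ways of adding a well:

- a *child* $(c+R\mathbf e_m,b/4)$, with $R=3b$;
- a *decoy* $(c+R\mathbf e_m,b)$, with $R\ge1$.

Either addition leaves $t_W(x)$ unchanged if $\|x-c'\|\ge2R/3$, where $c'=c+R\mathbf e_m$. Indeed, for a child we then have

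$$\psi_{c',b/4}(x)=\|x-c'\|-b\ge\max\{b,\|x-c\|-4b\}=\psi_{c,b}(x),$$

and for a decoy we have $\psi_{c',b}(x)\ge\frac23-\frac14>\frac14$.

For fixed $x$, $\|x-c-R\mathbf e_m\|^2\to\|x-c\|^2+R^2$ as $m\to\infty$. Apply this to the first $N$ queries of the run on $t_W$, and use dominated convergence. We obtain:

**(H)** For every $N$ and $\pi>0$, and for all large $m$, the runs before and after the addition have the same queries, answers and outputs for $N$ steps, except with probability at most $\pi$.

Moreover, suppose that the runs for all members of an increasing sequence of families agree for $N$ steps. Then so does the run for their union, because the corresponding functions converge pointwise.

Consider an infinite chain of successive children starting at $(c,b)$. Its centers converge to a point $z$, and all of them lie within $4b$ of $c$. For each well $(c',b')$ of the chain, $\|z-c'\|\le4b'$. Hence $\psi_{c',b'}(z)=b'$ and $\|x-z\|\le9\psi_{c',b'}(x)$ for all $x$. It follows that a finite family together with one infinite chain defines an admissible function with zero $z$.

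*Part 4: proof of (i) and (ii).* Suppose that a method as in (i) or (ii) exists. Put $R_j=j$ for (i), and $R_j=1$ for (ii). Start from $W_0=\{(c_0,b_0)\}=\{(0,\frac1{16})\}$ and $N_0=0$.

At stage $j\ge1$, add to the finite family $W_{j-1}$, in this order:

1. a child $(c_j,b_j)$ of $(c_{j-1},b_{j-1})$;
2. a decoy $(c_j+R_j\mathbf e_{m_j},b_j)$, with $m_j\ge j$;
3. an infinite chain of successive children of this decoy.

Choose the $i$th addition of the stage according to (H), with $N=N_{j-1}+i$ and $\pi=2^{-i-j}$.

The resulting function $t^j$ is admissible. Its zero $z_j$ satisfies $\|z_j-c_j-R_j\mathbf e_{m_j}\|\le4b_j\le\frac14$. Since $\|c_j\|\le\frac14$, we have $\|z_j\|<2$ in case (ii). By assumption, on $t^j$ we have $X_n\rightharpoonup z_j$ with probability at least $2/3$. So there is $N_j>N_{j-1}$ such that the event

$$\mathcal E_j=\{\langle X_{N_j}-c_j,\mathbf e_{m_j}\rangle\ge R_j/2\}$$

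has probability at least $3/5$ on $t^j$. Let $W_j$ consist of $W_{j-1}$ and the first $N_j+1$ additions of the stage, and discard the others. By (H), the runs on $t^j$ and $t_{W_j}$ agree for $N_j$ steps, except with probability at most $2^{-j}$.

Let $W=\bigcup_jW_j$ and $z=\lim_jc_j$. Then $t_W(z)=0$ and $\|z\|\le\frac14$. We check that $t_W$ is admissible. Let $x_i\rightharpoonup x$ and $t_W(x_i)\to0$. There are wells $(c_i',b_i')\in W$ with $b_i'\to0$ and $\|x_i-c_i'\|\to0$. Each $W_j$ is finite, so the stages $j_i$ of these wells tend to infinity. For each large $i$, either

$$c_i'=c_{j_i}\qquad\text{or}\qquad\|c_i'-c_{j_i}-R_{j_i}\mathbf e_{m_{j_i}}\|\le4b_{j_i}.$$

In case (i), boundedness of $\{x_i\}$ eventually excludes the second alternative. In case (ii), we have $R_{j_i}\mathbf e_{m_{j_i}}\rightharpoonup0$ and $b_{j_i}\to0$. In both cases $c_i'\rightharpoonup z$, so $x=z$.

By (H), the runs on $t_W$ and $t_{W_j}$ agree for $N_j$ steps, except with probability at most $\sum_{k>j}2^{-k}=2^{-j}$. Thus $\mathcal E_j$ has probability at least $\frac35-2^{1-j}$ on $t_W$. By the reverse Fatou lemma, infinitely many $\mathcal E_j$ occur with probability at least $3/5$.

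On that event, $\{X_n\}$ is unbounded in case (i). In case (ii) it does not converge strongly, since strong convergence would give $\langle X_{N_j}-c_j,\mathbf e_{m_j}\rangle\to0$. The method therefore succeeds on $t_W$ with probability at most $2/5$, a contradiction. □

## 4. Examples

The two examples below are verified analytically.

**Example 4.1.** Let $H_1=\mathbb C\times\mathbb R$, viewed as $\mathbb R^3$, and let $\omega>0$. Define

$$S(\zeta,t)=\Big((2-i\omega)\zeta,\ t-\sqrt[3]{t-P_{[-1,1]}t}\Big).$$

Then $\operatorname{Fix}(S)=\{0\}\times[-1,1]$. The first component of $G$ is $(-1+i\omega)\zeta$, and the second is nondecreasing in $t$. Hence $S$ is one-sided $2$-Lipschitz. For $x=(\zeta,t)$ and $z\in\operatorname{Fix}(S)$,

$$\langle Gx,x-z\rangle\ge-|\zeta|^2\ge-\frac{\|Gx\|^2}{1+\omega^2},$$

with equality when $|t|\le1$. The least demicontractive constant is therefore $\alpha=1+2/(1+\omega^2)$. As $\omega$ varies, $(\alpha-1)(K-1)$ takes every value in $(0,2)$. The mapping $S$ is uniformly continuous, so $I-S$ is demiclosed at zero and (S₃) holds.

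Take

$$A(\zeta,t)=t,\quad\phi(\zeta,t)=t-3,\quad\varphi(y)=\tfrac12-y,\quad B=I,\quad\lambda=1,\quad g\equiv(0,2).$$

Then $\Omega=\{0\}\times[\frac12,1]$, and Algorithm 1 converges to $x^*=(0,1)$. The mapping $S$ is not Lipschitz in any neighborhood of $x^*$, so the Lipschitz assumptions of [13–16] fail.

For (1.4) with $\mu=0$, the first component satisfies

$$\zeta_{n+1}=\big(1-\alpha_n+(1-\beta_n-\alpha_n)\delta_n\sigma_n(1-i\omega)\big)\zeta_n.$$

The factor never vanishes. If $\liminf\sigma_n>0$, its real part eventually exceeds a constant larger than $1$. Thus (1.4) diverges geometrically whenever $\zeta_1\ne0$.

**Example 4.2.** Continuity cannot be omitted from (S₂). On $\mathbb R^2$, let $G(x,y)=(0,1)$ for $y\ge0$ and $G(x,y)=(0,-1)$ for $y<0$. Let $G^b$ agree with $G$ except that $G^b(b,0)=0$.

Each $G^b$ is a selection of the subdifferential of $(x,y)\mapsto|y|$, so it is monotone. Hence $I-G^b$ is $1$-demicontractive and one-sided $1$-Lipschitz, with unique fixed point $(b,0)$. Demiclosedness holds because $\|G^b\|=1$ at all other points.

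Run any method on $I-G$. A random variable has at most countably many atoms. So for all but countably many $b$, the point $(b,0)$ is almost surely neither a query nor the limit of the outputs. For such $b$, the method fails almost surely on $I-G^b$.

## 5. Conclusions

The restriction $\alpha<1$ in [8] can be removed by evaluating $S$ at an auxiliary point that follows a resolvent of $I-S$. Under the standing assumptions, strong convergence then holds for continuous, one-sided $K$-Lipschitz mappings with $\alpha\ge1$ and $(\alpha-1)(K-1)<2$. Two evaluations per iteration suffice under uniform continuity on bounded sets. In $\ell^2$, for $\alpha\ge1$, this inequality is necessary and sufficient for the existence of a method, based on evaluations of $S$, that converges on the whole class.

Algorithm 1 uses the constants $\alpha$ and $K$. We have not addressed how to adapt to unknown constants, or the optimal growth of the cost as $(\alpha-1)(K-1)$ approaches $2$.
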